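\documentclass{article}
\usepackage[textwidth=6in]{geometry}
\usepackage{amsmath,amssymb,amsthm,natbib}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}{Remark}[section]
\newcommand{\one}{\mathbf{1}}
\newcommand{\pr}{\mathrm{pr}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cF}{\mathcal{F}}

\title{The minimax risk of estimating the observable population size when capture probabilities are latent}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The size $N$ of a closed population is hard to estimate from capture-recapture data when some individuals are almost impossible to record. Johndrow, Lum and Manrique-Vallier proposed estimating instead the number $N_\alpha$ of individuals whose capture probability exceeds $\alpha$. They obtained mean squared error at most $N/\alpha$, assuming that the capture probability of each recorded individual is revealed. We remove this assumption. For $T$ lists with equal list effects, and capture probabilities whose density on $(0,3/4]$ is at most $Ap^{a-1}$, we show that the minimax mean squared error has order $N^2d^{-1}(\alpha+1/d)^{2a-1}$, uniformly in $T$ and $\alpha\in[0,1/2]$. Here $d$ is an explicit quantity of order $\min(T,\log N)$. We find the exact asymptotic constant whenever $\alpha d\to\infty$, and construct estimators that attain it. It follows that for $a>1/2$, which covers bounded densities, the observable population is harder to estimate than the total population. For revealed capture probabilities, we determine the minimax risk within a factor of eight at every population size and every distribution of capture probabilities.
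\end{abstract}

\section{Introduction}

A capture-recapture study matches individuals across $T$ incomplete lists and uses the overlaps to infer how many appear on none. When the chance of being listed varies between individuals, the overlaps say little about the people who matter most for this inference. \citet{Huggins} and \citet{Link} showed that the population size $N$ is then not identified without restrictions on the distribution of capture probabilities. \citet{MaoLindsay} showed, for Poisson counts, that nonparametric inference can only be one-sided.

\citet{JLM16}, in work later published as \citet{JLM19}, responded by changing the target to $N_\alpha$, the number of individuals whose probability $p$ of appearing on some list exceeds $\alpha$. Their central theorem gives the risk of the inverse probability estimator of $N$, which is infinite even for uniformly distributed $p$. Its corollary is that the analogous estimator of $N_\alpha$ has risk at most $N/\alpha$, and that this risk falls as $\alpha$ rises. These results concern particular estimators, and they assume that $p$ is revealed for every recorded individual. As the authors point out, $p$ is latent in an actual study. The risk of estimating $N_\alpha$ from capture histories was left undetermined.

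In this article we determine that risk. Theorem~\ref{thm:main} gives its order for every number of lists and every $\alpha\in[0,1/2]$, including the total population at $\alpha=0$. For fixed $\alpha>0$ it gives the exact constant as $N$ and $T$ grow at arbitrary relative speeds. The risk is of order $N^2/\min(T,\log N)$, far above $N/\alpha$. Unless the density of $p$ is allowed to diverge at zero as fast as $p^{-1/2}$, it also exceeds the risk of estimating $N$ by an unbounded factor.

The closest earlier results concern binomial mixtures in which the number of units is known and zero counts are recorded. \citet{Tian} and \citet{Vinayak} found minimax rates in Wasserstein distance, with a transition at $T\asymp\log N$. \citet{LeeKennedy} found rates for a smooth mixing density at a fixed interior point, and a recent preprint \citep{Threshold} gives rates for the share of units above a threshold under a margin condition. In our problem the zero counts are missing, and the threshold on the per-list scale is of order $\alpha/T$, at the boundary of the parameter space. Missing zeros also arise in support size estimation, for which \citet{WuYang} obtained rates when all nonzero probabilities exceed a known bound. We follow the general plan of these papers, which goes back to \citet{LNS} and \citet{CaiLow}: estimate a polynomial approximation without bias, and bound the risk below using two nearly indistinguishable mixtures. The exact constant comes from a pair of contour integral bounds with matching exponents.

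A second contribution is to complete the theory for revealed probabilities. Slow rates under small inverse probability weights are well known \citep{KhanTamer}, and \citet{MaWang} derived asymptotically optimal trimming thresholds under regular variation. Theorem~\ref{thm:revealed} needs no tail condition and holds at every $N$. It shows that an explicit threshold is minimax, among all estimators, within a factor of eight.

\section{Sampling under capture heterogeneity}

The population consists of $N\ge0$ individuals with capture probabilities $P_1,\dots,P_N$ drawn independently from a distribution $F$ on $(0,1]$. Given these, individual $i$ is recorded with probability $P_i$, independently of the others. The $\alpha$-observable population size is $N_\alpha=\sum_i\one(P_i>\alpha)$, so $N_0=N$. The risk of an estimator $\delta$ is $\Delta^2(\delta,N_\alpha)=E(\delta-N_\alpha)^2$.

In the \emph{revealed} experiment, the data are the values $P_i$ of the recorded individuals. Let $\widehat N_\alpha$ be the sum of $1/P_i$ over recorded individuals with $P_i>\alpha$. Theorem 3.4 and Corollary 3.5 of \citet{JLM16} give
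\begin{equation}\label{eq:jlm}
\Delta^2(\widehat N_\alpha,N_\alpha)=N\,E_F\{(P^{-1}-1)\one(P>\alpha)\}.
\end{equation}

In the \emph{latent} experiment, the data are the capture histories of the recorded individuals. Individual $i$ appears on each of $T$ lists independently with probability $q_i$, where $P_i=1-(1-q_i)^T$. This is the $M^{th}$ model of \citet{Agresti} with equal list effects, the case simulated by \citet{JLM16}. We parametrize an individual by an angle $\theta\in[0,\pi/2]$, through
\[
q=\sin^2\theta,\qquad p=1-\cos^{2T}\theta ,
\]
and write $\theta_\alpha$ for the angle at which $p=\alpha$. The number $X$ of lists on which the individual appears has probabilities
\[
b_x(\theta)=\binom Tx\sin^{2x}\theta\,\cos^{2T-2x}\theta\qquad(x=0,\dots,T).
\]

\begin{remark}
Thresholding does not restore identifiability. Each function $b_x(\theta)\,dp/d\theta$ is a linear combination of $\sin2j\theta$ with $j\le2T$. By orthogonality, $f_\pm(p)=1\pm\sin\{(4T+2)\theta\}$ are probability densities that give the same distribution of capture histories. For $T=4$ they assign probabilities of about $0.17$ and $0.03$ to $\{P\le0.1\}$.
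\end{remark}

\section{Minimax risk for $\alpha$-observable populations}

\subsection{Latent capture probabilities}

Some restriction on $F$ is needed, since otherwise the whole population could lie arbitrarily close to the threshold, on either side of it. We use an upper bound on the density.

\begin{definition}[Minimax risk]
For $a,A>0$, let $\cF$ be the set of distributions on $(0,1]$ such that $F(dp)\le Ap^{a-1}dp$ on $(0,3/4]$. Define
\[
\cR_T(N,\alpha)=\inf_\delta\ \sup_{N'\le N,\ F\in\cF}\Delta^2(\delta,N'_\alpha),
\]
where $N'$ is the true population size and $\delta$ ranges over all estimators in the latent experiment. Define $\cR_{\rm rev}(N,\alpha)$ in the same way for the revealed experiment.
\end{definition}

The class contains any given $\mathrm{Beta}(a,b)$ distribution when $A$ is large enough, and $a=1$ corresponds to a bounded density. The risk depends on $T$ through the following quantity.

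\begin{definition}[Effective number of lists]
Let $\psi(\mu)=(1+\mu)\log(1+\mu)+(1-\mu)\log(1-\mu)$, and let $\mu_*$ be the largest $\mu\in[0,1]$ with $T\psi(\mu)\le\log N$. The effective number of lists is $d=T\mu_*^2$.
\end{definition}

Since $\mu^2\le\psi(\mu)\le\mu^2\log4$, we have $\min(T,\log_4N)\le d\le\min(T,\log N)$. Moreover $d=T$ when $N\ge4^T$, and $d\sim\log N$ when $T/\log N\to\infty$. Our main result follows. The proofs of this and later results are in the Appendix.

\begin{theorem}[Minimax risk with latent probabilities]\label{thm:main}
Fix $a,A>0$.
\begin{enumerate}
\item[(i)] There are $c,C,N_*>0$, depending only on $a$ and $A$, such that for all $N\ge N_*$, $T\ge1$ and $\alpha\in[0,1/2]$,
\[
c\,\frac{N^2}{d}\Bigl(\alpha+\frac1d\Bigr)^{2a-1}\le\cR_T(N,\alpha)\le C\,\frac{N^2}{d}\Bigl(\alpha+\frac1d\Bigr)^{2a-1}.
\]
\item[(ii)] Along any sequence of $(N,T,\alpha)$ with $\alpha\le1/2$ and $\alpha d\to\infty$,
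\[
\cR_T(N,\alpha)\sim\frac{\pi^2}{16}\,A^2\alpha^{2a-2}(1-\alpha)^2\log\Bigl(\frac1{1-\alpha}\Bigr)\,\frac{N^2}{d}.
\]
\end{enumerate}
\end{theorem}

The lower bounds also apply to the $M^{th}$ model with unknown list effects, which contains ours. For fixed $\alpha>0$, a worst-case root mean squared error of $\epsilon N$, with $\epsilon$ small, requires both $T$ and $\log N$ to be at least of order $\epsilon^{-2}$. Dividing the bounds in part (i) by their values at $\alpha=0$ shows what is gained or lost by thresholding. We write $\asymp$ for equality up to constant factors.

\begin{corollary}[Effect of the threshold]\label{cor:ratio}
Uniformly in $N\ge N_*$, $T\ge1$ and $\alpha\in[0,1/2]$,
\[
\cR_T(N,0)\asymp N^2d^{-2a},\qquad \frac{\cR_T(N,\alpha)}{\cR_T(N,0)}\asymp(1+\alpha d)^{2a-1}.
\]
For fixed $\alpha>0$ and $N,T\to\infty$, the ratio tends to zero if $a<1/2$ and to infinity if $a>1/2$.
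\end{corollary}

The reason is that capture histories resolve values of $p$ near $\alpha$ to within about $(\alpha/d)^{1/2}$, and values near zero to within about $1/d$. With a bounded density, more individuals can lie too close to the threshold to be classified than too close to zero to be accounted for.

\subsection{Revealed capture probabilities}

We now compare \eqref{eq:jlm} with the best that any estimator can do in the revealed experiment. Fix $N\ge1$, $\alpha\in[0,1)$ and any $F$ on $(0,1]$. Put $v(p)=p^{-1}-1$ and
\[
L(s)=E_F[\min\{v(P),s\}\one(P>\alpha)] .
\]
As $L(s)/s$ is continuous, nonincreasing and at most one, there is a unique $\tau\in[1,N]$ with $\tau=1+(N-1)L(\tau)/\tau$. Let $\sigma^2=NL(\tau)$. Let $\mathcal P$ be the set of $(N',F')$ with $N'\le N$ and $F'(\alpha,u]\le F(\alpha,u]$ for all $u\in(\alpha,1]$. For $\alpha=0$ these are the populations that are no larger and no less observable than $(N,F)$.

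\begin{theorem}[Minimax risk with revealed probabilities]\label{thm:revealed}
For every $N$, $F$ and $\alpha$,
\[
\frac{\sigma^2}8\le\inf_\delta\sup_{(N',F')\in\mathcal P}\Delta^2(\delta,N'_\alpha)\le\sigma^2 .
\]
The upper bound holds for $\delta=\widehat N_{\alpha'}$ with $\alpha'=\max\{\alpha,(1+\tau)^{-1}\}$. If $F$ and $\alpha$ are fixed and $L$ is positive and slowly varying at infinity, the minimax risk is $\{1+o(1)\}\sigma^2$ as $N\to\infty$.
\end{theorem}

If \eqref{eq:jlm} is positive and finite, then $L$ has a positive finite limit, so \eqref{eq:jlm} is the exact asymptotic minimax risk. The theorem also covers the cases in which \eqref{eq:jlm} is infinite. For uniform $F$ and $\alpha=0$ we have $L(s)=\log(1+s)$, and the minimax risk is asymptotic to $\frac12N\log N$.

\begin{corollary}[Revealed probabilities under a density bound]\label{cor:revealed}
Uniformly in $\alpha\in[0,1/2]$ and large $N$,
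\[
\cR_{\rm rev}(N,\alpha)\asymp N\int_\beta^1p^{a-2}\,dp,\qquad\beta=\max\{\alpha,N^{-1/(1+a)}\}.
\]
\end{corollary}

For $1/2<a\le1$, therefore, a fixed threshold lowers the order of the risk when $p$ is revealed, and raises it when $p$ is latent and $T\to\infty$.

\begin{remark}
Theorem 3.7 of \citet{JLM16} reports for a histogram estimator the constant $E(P^{-1})-1/E(P)$, which is smaller than that in \eqref{eq:jlm}. This does not conflict with Theorem~\ref{thm:revealed}. The calculation there is conditional on the number of recorded individuals, and omits the variance due to that number.
\end{remark}

\section{Estimation of $N_\alpha$ from capture histories}\label{sec:est}

The estimator behind Theorem~\ref{thm:main} is a weighted sum of the numbers $n_x$ of individuals recorded exactly $x$ times. Its building blocks are unbiased estimators of $\cos2j\theta$. For $0\le j\le T$, let
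\[
w_j(x)=(-1)^x\binom Tx^{-1}\times\bigl\{\text{coefficient of $s^{2x}$ in }(1+s)^{T+j}(1-s)^{T-j}\bigr\}.
\]

\begin{lemma}[Cost of estimating a cosine]\label{lem:cos}
We have $w_j(0)=1$, $\sum_xw_j(x)b_x(\theta)=\cos2j\theta$, and
\[
\max_x|w_j(x)|\le2(1+jT^{-1/2})\exp\{T\psi(j/T)/2\}.
\]
\end{lemma}

The $w_j(x)$ are the Bernstein coefficients of a Chebyshev polynomial, which \citet{Vinayak} bounded by a quantity of order $T\exp(j^2/T)$. We need the exact exponent, and a prefactor that does not grow with $T$. The lemma shows that frequencies $j$ slightly below
\[
M_*=T\mu_*=(Td)^{1/2}
\]
can be estimated accurately. Lemma~\ref{lem:two} will show that frequencies slightly above $M_*$ cannot be detected.

By the spectrum of a function we mean the support of its Fourier transform $\int e^{-i\xi u}k(u)\,du$. Fix an even Schwartz function $\chi$ with spectrum in $[-1,1]$ and $0\le\chi\le\chi(0)=1$. An example is the squared characteristic function of a smooth even density supported in $[-1/2,1/2]$. Given $\epsilon\in(0,1/2]$, we show in the Appendix that there is an even Schwartz function $\kappa$ with spectrum in $[-1,1]$ and integral one such that
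\begin{equation}\label{eq:kappa}
\int|\zeta(u)|\,du\le\frac\pi2+\epsilon,\qquad\text{where }\ \zeta(u)=\int_{-\infty}^u\kappa-\one(u>0).
\end{equation}
Let $M=(1-\epsilon)M_*$, and let $I_\alpha$ be the even $\pi$-periodic extension of $\one(\theta>\theta_\alpha)$. Define
\[
\bar g(\theta)=\int I_\alpha\Bigl(\theta-\frac u{2M}\Bigr)\kappa(u)\,du,\qquad
g(\theta)=\bar g(\theta)-\bar g(0)\,\frac{\sum_{l\in\mathbb Z}\chi\{2M(\theta+l\pi)\}}{\sum_{l\in\mathbb Z}\chi(2Ml\pi)} .
\]
The first formula smooths the indicator. The second enforces $g(0)=0$, so that unrecorded individuals receive weight zero. By the conditions on the spectra and Poisson summation, $g(\theta)=\sum_{0\le j\le M}g_j\cos2j\theta$. Our estimator is
\begin{equation}\label{eq:est}
\widetilde N_\alpha=\sum_{x=1}^Tw(x)\,n_x,\qquad w(x)=\sum_{0\le j\le M}g_jw_j(x).
\end{equation}
It does not depend on $a$ or $A$, and it uses the upper bound $N$ only through $d$. With $\epsilon=1/2$ it attains the order in Theorem~\ref{thm:main}(i). With $\epsilon\to0$ slowly enough it attains the constant in part (ii).

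\section{Discussion}

The advantage of $N_\alpha$ over $N$ as a target depends on knowing who lies above the threshold. If covariates or the design supply the capture probabilities, Theorem~\ref{thm:revealed} confirms that thresholding is close to the best possible procedure. If only capture histories are available, classification at the threshold dominates the error, and it outweighs the gain unless the population may be heavily concentrated near $p=0$.

These are worst-case statements over a class with no smoothness assumption. Smoothness of the density near $\alpha$ could reduce the cost of the threshold. The comparison in Corollary~\ref{cor:ratio} holds up to constants, so it does not rank the two targets for a given small number of lists. We have not found the exact constant when $\alpha d$ stays bounded, nor matching upper bounds for unequal list effects.

\appendix
\section{Appendix}

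\subsection{Proof of Lemma \ref{lem:cos}}

Expanding $e^{2ij\theta}=(\cos\theta+i\sin\theta)^{T+j}(\cos\theta-i\sin\theta)^{T-j}$ and taking real parts gives the identity. Also $w_j(0)=|w_j(T)|=1$.

Let $0<x<T$, and put $q=x/T$, $\mu=j/T$ and $\varsigma=2\{Tq(1-q)\}^{1/2}$. On the circle $s=\{q/(1-q)\}^{1/2}e^{i\phi}$ we have $|1\pm s|^2=(1\pm z)/(1-q)$, where $z=T^{-1/2}\varsigma\cos\phi$. With $\phi$ uniform on $[0,2\pi]$, Cauchy's formula gives
\[
|w_j(x)|\binom Txq^x(1-q)^{T-x}\le E\{(1+z)^{(T+j)/2}(1-z)^{(T-j)/2}\}.
\]
The quantity in braces is $\exp\{T\psi(\mu)/2-T\,\mathrm{KL}\}$, where $\mathrm{KL}$ is the divergence between Bernoulli laws with means $(1+\mu)/2$ and $(1+z)/2$. By Pinsker's inequality, $\mathrm{KL}\ge(z-\mu)^2/2$. Since $\pr(|\cos\phi|\le y)\le y$,
\[
E\,e^{-T(z-\mu)^2/2}=\int_0^\infty ye^{-y^2/2}\,\pr(|\varsigma\cos\phi-jT^{-1/2}|\le y)\,dy\le\frac{jT^{-1/2}+(\pi/2)^{1/2}}{\varsigma}.
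\]
Finally, $\binom Txq^x(1-q)^{T-x}\ge\{8Tq(1-q)\}^{-1/2}=2^{-1/2}/\varsigma$ \citep[Lemma 17.5.1]{CoverThomas}. Combining these bounds proves the lemma. \qed

\subsection{Preliminaries for Theorem \ref{thm:main}}

We take $N\ge4$, so that $d\ge1$ and $M_*\ge1$. Constants $c,C$ may depend on $a$, $A$, $\epsilon$ and the exponent $n$ below, but not on $N$, $T$ or $\alpha$.

In terms of $\theta$, the class $\cF$ consists of the laws whose density on $(0,\theta_{3/4}]$ is at most
\[
\omega(\theta)=Ap^{a-1}\frac{dp}{d\theta}=2AT\,p^{a-1}(1-p)\tan\theta .
\]
On this interval $\theta\le\pi/3$ and $1-p\ge1/4$, so $dp/d\theta\asymp T\theta$. Hence
\begin{equation}\label{eq:omega}
p\asymp T\theta^2,\qquad\omega(\theta)\asymp T^a\theta^{2a-1},\qquad\Bigl|\frac{d\log\omega}{d\log\theta}\Bigr|\le C\qquad(0<\theta\le\theta_{3/4}).
\end{equation}
For $\alpha\le1/2$ we also have $\theta_\alpha\le\pi/4$ and $\theta_{3/4}-\theta_\alpha\ge cT^{-1/2}$. Put
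\[
\rho=d^{-a}(1+\alpha d)^{a-1/2},\qquad\rho_*=\frac{\pi\,\omega(\theta_\alpha)}{8M_*}\quad(\alpha>0).
\]
Part (i) says that $\cR_T^{1/2}\asymp N\rho$. If $\alpha d\to\infty$, then $T\to\infty$ and
\[
T\tan^2\theta_\alpha=T\{(1-\alpha)^{-1/T}-1\}\sim-\log(1-\alpha),
\]
so part (ii) says that $\cR_T^{1/2}\sim N\rho_*$. Note that $\rho\ge cd^{-a-1}\ge c(\log N)^{-a-1}$, and that $\rho_*\asymp\rho$ when $\alpha d$ is bounded away from zero.

Given $M\ge1/2$, write $u=2M(\theta-\theta_\alpha)$ and $u_0=2M\theta_\alpha$. For a bounded function $k$ that decays faster than every power, define the even $\pi$-periodic function
\[
[k](\theta)=\sum_\pm\sum_{l\in\mathbb Z}k\{2M(\pm\theta-\theta_\alpha+l\pi)\}.
\]
For $\theta\in[0,\pi/2]$, every term other than $k(u)$ satisfies $|\pm\theta-\theta_\alpha+l\pi|\ge c(|\theta-\theta_\alpha|+\theta_\alpha+|l|)$. So for each fixed $k$ and $n$,
\begin{equation}\label{eq:per}
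|[k](\theta)-k(u)|\le C(1+|u|+u_0)^{-n}.
\end{equation}

\subsection{Proof of Theorem \ref{thm:main}: upper bounds}

\emph{The kernel.} There is an odd real entire function $G_0$ of exponential type one with $\int|G_0-\operatorname{sgn}|=\pi$; this is the classical best $L^1$ approximation to the sign function \citep{Vaaler}. Let $G_1(u)=\int_0^u\chi/\int_0^\infty\chi$. The difference $H=G_0-G_1$ is odd, integrable and of type at most one. By the Paley--Wiener theorem it has spectrum in $[-1,1]$, and so all its derivatives are bounded. Therefore $H_\eta(u)=H\{(1-\eta)u\}\chi(\eta u)$ is an odd Schwartz function with spectrum in $[-1,1]$, and $H_\eta\to H$ in $L^1$ as $\eta\to0$. For small $\eta$, the function $\kappa=(G_1+H_\eta)'/2$ satisfies \eqref{eq:kappa}. The corresponding $\zeta$ is odd away from zero and decays faster than every power.

\emph{The approximation error.} Take $M=(1-\epsilon)M_*$, so that $u_0^2\asymp\alpha d$. Summing over the jumps of $I_\alpha$ shows that $\bar g-I_\alpha=[\zeta]$ away from those jumps. In particular $|\bar g(0)|\le C(1+u_0)^{-n}$, a bound that is trivial if $\alpha=0$. The ratio multiplying $\bar g(0)$ in the definition of $g$ is at most $C(1+2M\theta)^{-n}$ on $[0,\pi/2]$, and $1+|u|+u_0\le2(1+u_0)(1+2M\theta)$. With \eqref{eq:per}, this gives
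\begin{equation}\label{eq:err}
|g(\theta)-I_\alpha(\theta)-\zeta(u)|\le C(1+|u|+u_0)^{-n}\qquad(0\le\theta\le\pi/2,\ \theta\ne\theta_\alpha).
\end{equation}
In particular $|g-I_\alpha|\le C(1+|u|)^{-n}$. Fix $n>2a+3$.

\emph{The variance.} By \eqref{eq:err}, $\int_0^{\pi/2}|1-g|\le C(1+u_0)/M$. The same bound holds for each of the at most $M+1$ cosine coefficients of $1-g$, so $\sum_j|g_j|\le Cd^{1/2}$. Convexity of $\psi$ gives $T\psi(M/T)\le(1-\epsilon)\log N$. Lemma~\ref{lem:cos} now yields $\max_x|w(x)|\le CdN^{(1-\epsilon)/2}$.

Since $w(0)=g(0)=0$, the error of \eqref{eq:est} is $\sum_{i\le N'}\{w(X_i)-\one(P_i>\alpha)\}$, a sum of independent and identically distributed terms. Thus
\[
\Delta^2(\widetilde N_\alpha,N'_\alpha)\le N^2\Bigl\{\int(g-I_\alpha)\,dF\Bigr\}^2+Cd^2N^{2-\epsilon}.
\]
The last term is $o(N^2\rho^2)$ as $N\to\infty$, uniformly in $T$ and $\alpha$.

\emph{The bias.} For $\theta>\theta_{3/4}$ we have $u\ge cd^{1/2}$. This region contributes at most $Cd^{-n/2}\le Cd^{-1/2}\rho$ to $\int|g-I_\alpha|\,dF$. By \eqref{eq:omega}, with $y=2M\theta$, the rest contributes at most
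\[
C\Bigl(\frac T{M^2}\Bigr)^a\int_0^\infty(1+|y-u_0|)^{-n}y^{2a-1}\,dy\le Cd^{-a}(1+u_0)^{2a-1}\le C\rho .
\]
Here the integral over $y\le1$ is at most $C(1+u_0)^{-n}$, and for $y>1$ we used $y^{2a-1}\le C(1+u_0)^{2a-1}(1+|y-u_0|)^{|2a-1|}$. Taking $\epsilon=1/2$ proves the upper bound in (i).

Now let $\alpha d\to\infty$, so that $u_0\to\infty$. The density of $\theta$ on $(0,\theta_{3/4}]$ lies between $0$ and $\omega$. The absolute bias from this interval is therefore at most the larger of the integrals of the positive and negative parts $(g-I_\alpha)_\pm$ against $\omega$. By \eqref{eq:omega}, the ratio $\omega(\theta)/\omega(\theta_\alpha)$ tends to one for fixed $u$ and is at most $C(1+u/u_0)^{2a-1}$. We use \eqref{eq:err} and dominated convergence on $u\ge-u_0/2$. The remaining range contributes $O(u_0^{1-n})$ to the integral in $u$. Hence
\[
\int_0^{\theta_{3/4}}(g-I_\alpha)_\pm\,\omega\,d\theta\le\frac{\omega(\theta_\alpha)}{2M}\Bigl\{\int\zeta_\pm+o(1)\Bigr\}\le\frac{\omega(\theta_\alpha)}{2M}\Bigl\{\frac\pi4+\epsilon+o(1)\Bigr\},
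\]
because $\zeta$ is odd. Letting $\epsilon\to0$ gives $\limsup\cR_T^{1/2}/(N\rho_*)\le1$. \qed

\subsection{Proof of Theorem \ref{thm:main}: lower bounds}

Write $\|h\|=\int_0^{\pi/2}|h|$.

\begin{lemma}[Undetectable perturbations]\label{lem:two}
Fix $\epsilon\in(0,1)$ and $K>0$. Let $M_1\ge\max\{(1+\epsilon)M_*,(6T)^{1/2}\}$, and let
\[
h(\theta)=\frac1{T\sin^2\theta}\sum_{j\ge M_1}h_j\cos2j\theta,
\]
where the sum is finite and $\sum_j|h_j|\le KM_1$. Suppose that $\|h\|\le1/4$, that $2|h|\le(1-2\|h\|)\omega$ on $(0,\theta_{3/4}]$, and that $D=|\int_{\theta_\alpha}^{\pi/2}h|\ge N^{-\epsilon/4}$. Then
\[
\cR_T(N,\alpha)^{1/2}\ge\{1-o(1)\}ND\qquad(N\to\infty),
\]
where the $o(1)$ term depends only on $N$, $\epsilon$ and $K$.
\end{lemma}

\begin{proof}
We first find a probability measure $\nu$ on $\{3/4<p<1\}$ such that
\begin{equation}\label{eq:dom}
\Bigl|\int_0^{\pi/2}hb_x\,d\theta\Bigr|\le\eta\int b_x\,d\nu\quad(x\ge1),\qquad\eta=\pi KN^{-(1+\epsilon)/2}.
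\end{equation}
For $x\ge1$, the function $b_x/\sin^2\theta$ is a cosine polynomial of degree $T-1$ in $2\theta$. If $M_1\ge T$, the left side of \eqref{eq:dom} vanishes and any $\nu$ will do.

Otherwise put $\mu=M_1/T$ and define $y>0$ by $\tanh2y=\mu$. We have
\[
|\sin(\theta+iy)|^2=q_y(\theta)\cosh2y,\qquad|\cos(\theta+iy)|^2=\{1-q_y(\theta)\}\cosh2y,
\]
where $q_y(\theta)=\{1-(1-\mu^2)^{1/2}\cos2\theta\}/2\in[\mu^2/4,1)$. Write the integral on the left below as half an integral over a full period, replace $\cos2j\theta$ by $e^{2ij\theta}$, and shift the contour by $iy$. For $j\ge M_1$ this gives
\[
\Bigl|\int_0^{\pi/2}\frac{b_x\cos2j\theta}{T\sin^2\theta}\,d\theta\Bigr|\le e^{-2M_1y}\cosh^T(2y)\int_0^{\pi/2}\binom Tx\frac{q_y^x(1-q_y)^{T-x}}{T(\sin^2\theta+\sinh^2y)}\,d\theta .
\]
The factor in front equals $\exp\{-T\psi(\mu)/2\}$. As $(1+\epsilon)\mu_*\le\mu<1$, we have $T\psi(\mu_*)=\log N$, and by convexity the factor is at most $N^{-(1+\epsilon)/2}$. The weight $\{T(\sin^2\theta+\sinh^2y)\}^{-1}$ has integral $\pi/(T\sinh2y)\le\pi/M_1$. Let $\nu$ be the law of an individual whose per-list probability is $q_y(\theta)$, with $\theta$ drawn in proportion to this weight. Summing over $j$ proves \eqref{eq:dom}. Under $\nu$ we have $p\ge1-e^{-T\mu^2/4}\ge1-e^{-3/2}>3/4$.

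Now define the positive measures
\[
\Pi_\pm=(|h|\pm h)\,d\theta+(1-2\|h\|)\,\nu .
\]
Their masses lie in $[1-2\|h\|,1]$ and sum to $2-2\|h\|$. Fill each of $N$ slots independently with an individual drawn according to $\Pi_\pm$, leaving it empty with the remaining probability. Given the number of filled slots, the population is a sample from the normalization of $\Pi_\pm$, which belongs to $\cF$ by hypothesis.

Let $Q_\pm$ be the law of the capture count of one slot, an empty slot counting as zero. For $x\ge1$ we have $|Q_+(x)-Q_-(x)|\le2\eta\int b_x\,d\nu$ and $Q_+(x)+Q_-(x)\ge\int b_x\,d\nu$. It follows that $|Q_+(0)-Q_-(0)|\le2\eta$, and the empty slots give $Q_+(0)+Q_-(0)\ge2\|h\|\ge2D$. Therefore
\[
\sum_x\{Q_+(x)^{1/2}-Q_-(x)^{1/2}\}^2\le\sum_x\frac{\{Q_+(x)-Q_-(x)\}^2}{Q_+(x)+Q_-(x)}\le4\eta^2+\frac{2\eta^2}D=o(N^{-1}).
\]
Given its count, a history is uniform over the possible patterns under both laws. So the total variation distance between the two laws of the data is $o(1)$.

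Under the two laws, the target is binomial with variance at most $N/4$, and its means $m_\pm$ differ by $2ND$. For every $\delta$ we have $(\delta-m_+)^2+(\delta-m_-)^2\ge2N^2D^2$. Integrating against the minimum of the two data laws gives $\max_\pm E_\pm(\delta-m_\pm)^2\ge\{1-o(1)\}N^2D^2$. Replacing $m_\pm$ by the target changes the root mean squared error by at most $N^{1/2}/2=o(ND)$.
\end{proof}

It remains to construct $h$. Fix an integer $r\ge a+1$. Each construction will have $D\ge c\rho$, so the condition $D\ge N^{-\epsilon/4}$ holds for large $N$.

\emph{A perturbation at zero.} Take $\epsilon=1/2$ and $M=M_1=\lceil3M_*\rceil$. For a small constant $c_0$, let
\[
h(\theta)=B\,\frac{\cos(2M\theta)\sin^{2r}(2M\theta)}{M\sin^2\theta},\qquad B=c_0(T/M^2)^a\asymp d^{-a}.
\]
The numerator equals $\sum_l\gamma_l\cos(2lM\theta)$ over odd $l\ge1$, with $\sum_l|\gamma_l|\le1$ and $\sum_l\gamma_l=0$. Thus $\sum_j|h_j|\le BT/M\le M$. The identity $\int_0^{\pi/2}(1-\cos2j\theta)/\sin^2\theta\,d\theta=\pi j$ shows that $\|h\|\le\pi B$ and that $\int_0^{\pi/2}h=\gamma B$, where $\gamma=-\pi\sum_ll\gamma_l$ does not depend on $M$. Evaluating at $M=1$ and pairing $\theta$ with $\pi/2-\theta$ gives
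\[
\gamma=\int_0^{\pi/4}\cos2\theta\,\sin^{2r}2\theta\,(\sin^{-2}\theta-\cos^{-2}\theta)\,d\theta>0 .
\]
Since $\sin^{2r}(2M\theta)\le(2M\theta)^{2a+1}$, we have $|h|\le CBM^{2a}\theta^{2a-1}$. This is at most $Cc_0\omega$ on $(0,\theta_{3/4}]$, so the size conditions of Lemma~\ref{lem:two} hold for small $c_0$. It also gives $\int_0^{\theta_\alpha}|h|\le CB(\alpha d)^a$. There is therefore $c_1>0$ such that $D\ge\gamma B/2\ge c\rho$ whenever $\alpha d\le c_1$. This proves the lower bound in (i) in that range.

\emph{A perturbation at the threshold.} Fix $\epsilon\in(0,1/2]$. The Fej\'er mean
\[
S(u)=\frac4\pi\sum_{l\text{ odd},\ 0<l<J}\Bigl(1-\frac lJ\Bigr)\frac{\sin lu}l
\]
of the square wave satisfies $|S|\le1$. For $s>0$, the function $k(u)=S\{(1+s)u\}\chi(su)$ is Schwartz, satisfies $|k|\le1$, and has compact spectrum disjoint from $(-1,1)$. Integration by parts and the Riemann--Lebesgue lemma give $\int_0^\infty\sin\{l(1+s)u\}\chi(su)\,du\to1/l$ as $s\to0$. Since $\sum_{l\text{ odd}}l^{-2}=\pi^2/8$, we can fix $J$ and $s$ so that $\int_0^\infty k\ge\pi/2-\epsilon$.

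For $\alpha>0$ and $M\ge2(r+1)$, let $M_1=M-r-1$ and
\[
h(\theta)=\frac{1-\epsilon}2\,\omega(\theta_\alpha)\Bigl(\frac{\sin\theta}{\sin\theta_\alpha}\Bigr)^{2r}[k](\theta).
\]
The following estimates hold as $u_0\to\infty$, uniformly in $T$, $\alpha$ and $M$. First, $\sin\theta/\sin\theta_\alpha$ is at most $C(1+|u|)$ and tends to one uniformly for bounded $u$. By \eqref{eq:omega}, \eqref{eq:per} and dominated convergence,
\begin{equation}\label{eq:D}
\|h\|\le\frac{C\omega(\theta_\alpha)}M\le\frac C{u_0},\qquad D=\frac{(1-\epsilon)\,\omega(\theta_\alpha)}{4M}\Bigl\{\int_0^\infty k+o(1)\Bigr\}.
\end{equation}
Second, on $(0,\theta_{3/4}]$ the function $\{\omega(\theta_\alpha)/\omega(\theta)\}(\sin\theta/\sin\theta_\alpha)^{2r}$ is at most $C(\theta/\theta_\alpha)^{2r-2a+1}\le C(1+|u|)^{2r+1}$, and it too tends to one uniformly for bounded $u$. Since $|k|\le1$ and $k$ decays rapidly, \eqref{eq:per} gives $2|h|\le\{1-\epsilon+o(1)\}\omega$ throughout this interval.

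Third, by Poisson summation $[k]$ is a combination of $\cos2j\theta$ with $M\le j\le CM$. So $T\sin^2\theta\,h(\theta)$ involves only $M_1\le j\le CM$. Each of its coefficients is at most
\[
\frac4\pi\int_0^{\pi/2}T\sin^2\theta\,|h|\,d\theta\le CT\theta_\alpha^2\,\omega(\theta_\alpha)/M\le C,
\]
and hence $\sum_j|h_j|\le CM_1$. Thus Lemma~\ref{lem:two} applies once $u_0$ exceeds a constant and $M_1\ge\max\{(1+\epsilon)M_*,(6T)^{1/2}\}$.

For part (i) with $\alpha d>c_1$, take $\epsilon=1/2$ and $M=C_1M_*$. Then $u_0\ge cC_1c_1^{1/2}$, so all conditions hold for a large enough constant $C_1$, and \eqref{eq:D} gives $D\ge c\rho$. For part (ii), take $M=(1+2\epsilon)M_*$. Since $u_0\to\infty$ and $d\to\infty$, the conditions hold eventually, and
\[
\liminf\frac{\cR_T^{1/2}}{N\rho_*}\ge\frac{(1-\epsilon)(1-2\epsilon/\pi)}{1+2\epsilon}.
\]
Letting $\epsilon\to0$ completes the proof. \qed

\subsection{Proof of Theorem \ref{thm:revealed}}

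\emph{Upper bound.} Let $(N',F')\in\mathcal P$ and $m=F'(\alpha,\alpha']$. On $(\alpha,\alpha']$ we have $v\ge\tau$, so $m\le L(\tau)/\tau$ and $1+(N'-1)m\le\tau$. Conditioning on the capture probabilities,
\begin{align}
\Delta^2(\widehat N_{\alpha'},N'_\alpha)&=N'E_{F'}\{v(P)\one(P>\alpha')\}+N'm\{1+(N'-1)m\}\label{eq:thr}\\
&\le N'E_{F'}[\min\{v(P),\tau\}\one(P>\alpha)]\le\sigma^2 .\notag
\end{align}
The last step holds because $\min(v,\tau)$ is nonnegative and nonincreasing.

\emph{Lower bound.} We use a change of measure in the manner of \citet{BrownLow}. Put $z(p)=\min\{v(p)/\tau,1\}\one(p>\alpha)$ and $\bar z=E_Fz(P)=L(\tau)/\tau$. Draw a population from $(N,F)$, with target $N_\alpha$. Let $E_0$ refer to sampling it as usual. Let $E_1$ refer to deleting each individual with probability $z(P_i)$ and sampling the rest. The number $Z$ deleted is binomial, and
\[
E_1Z^2=N\bar z\{1+(N-1)\bar z\}=N\bar z\tau=\sigma^2 .
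\]
Given $Z<N$, the survivors are a sample from $F^\dagger=(1-z)F/(1-\bar z)$. As $z$ is nonincreasing on $(\alpha,1]$ and zero elsewhere, its $F$-average over any $(\alpha,u]$ of positive mass is at least $\bar z$. Hence $(N-Z,F^\dagger)\in\mathcal P$. The empty population also belongs to $\mathcal P$. So if $\delta$ has maximum risk $R^2$, then $E_0(\delta-N_\alpha)^2\le R^2$ and $E_1(\delta-N_\alpha+Z)^2\le R^2$.

Let $\xi_i$ indicate that individual $i$ is recorded, and write $z_i=z(P_i)$ and $v_i=v(P_i)$. With $0/0=0$, put $G_i=z_i(1-\xi_i)/(1-P_i)$ and $\ell_i=1-z_i+G_i$. Then $\ell_i$ is the likelihood ratio of $(P_i,\xi_i)$, and $G_i$ is the part of it due to deletion of $i$. With $\Gamma=\sum_iG_i\prod_{j\ne i}\ell_j$,
\begin{equation}\label{eq:cs}
\sigma^2=E_1\{Z(\delta-N_\alpha+Z)\}+E_0\{\Gamma(N_\alpha-\delta)\}\le R\{\sigma+(E_0\Gamma^2)^{1/2}\}.
\end{equation}
Given $P_i$, the $E_0$-expectations of $G_i^2$, $G_i\ell_i$ and $\ell_i^2$ are $z_i^2+z_i^2/v_i$, $z_i+z_i^2/v_i$ and $1+z_i^2/v_i$. Write $\lambda=1/\tau$, so that $z_i/v_i\le\lambda$ and $(N-1)\bar z\lambda=1-\lambda$. Then
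\begin{align*}
E_0\Gamma^2&\le(1+\lambda\bar z)^{N-1}\{N\bar z(1+\lambda)+N(N-1)\bar z^2(1+\lambda)^2\}\\
&\le\sigma^2e^{1-\lambda}(1+\lambda)(1+\lambda-\lambda^2).
\end{align*}
For $\lambda\le1/3$ we have $e^{-\lambda}(1+\lambda)\le1$ and $1+\lambda-\lambda^2\le11/9$. For $\lambda>1/3$ the two factors are at most $0.96$ and $5/4$. So $E_0\Gamma^2\le11e\sigma^2/9$. Since $\{1+(11e/9)^{1/2}\}^2<8$, \eqref{eq:cs} gives $R^2\ge\sigma^2/8$.

\emph{Slow variation.} Here $\tau\to\infty$ and $\sigma^2=N\tau(\tau-1)/(N-1)\sim\tau^2$. Fix $S>0$ and $\epsilon\in(0,1)$ with $S\epsilon<1$. For $s\in[0,S]$, delete individuals with probability $s\min\{v(p),\epsilon\tau\}\one(p>\alpha)/\tau$. The surviving population again belongs to $\mathcal P$. The Fisher information for $s$ in $(P_i,\xi_i)_{i\le N}$ is at most
\[
\frac{NL(\epsilon\tau)}{\tau^2(1-S\epsilon)}=\frac{1+o(1)}{1-S\epsilon}.
\]
The number deleted has mean $sNL(\epsilon\tau)/\tau$, with $NL(\epsilon\tau)/\tau\sim\tau$, and variance $O(\tau)$. So $N_\alpha-\delta$ estimates this mean with root mean squared error at most $R+O(\tau^{1/2})$. The van Trees inequality \citep{GillLevit} bounds the Bayes risk for $s$ below by the reciprocal of the sum of the average Fisher information and the information of the prior. The prior density $(2/S)\sin^2(\pi s/S)$ has information $4\pi^2/S^2$, and therefore
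\[
\liminf R^2/\tau^2\ge\{(1-S\epsilon)^{-1}+4\pi^2/S^2\}^{-1}.
\]
Let $\epsilon\to0$ and then $S\to\infty$. \qed

\subsection{Proof of Corollary \ref{cor:revealed}}

Take $N$ large enough that $\beta\le1/2$, and let $V=N\int_\beta^1p^{a-2}dp$. Then $V\ge cN$ and $V\ge cN\beta^{a-1}\ge c\beta^{-2}$. For $F\in\cF$, the mass $m=F(\alpha,\beta]$ vanishes unless $N\beta^a=1/\beta$, so $Nm\le C/\beta$. The identity \eqref{eq:thr}, with $\beta$ in place of $\alpha'$, shows that $\widehat N_\beta$ has risk at most $CV$.

For the lower bound, let $F$ have density $\frac12\min(a,A)p^{a-1}$ on $(0,3/4]$, with the remaining mass at one. Then $\bar z\le1/2$, so both $F$ and $F^\dagger$ belong to $\cF$, and the preceding proof gives $\cR_{\rm rev}\ge\sigma^2/8$. Since $\min\{v(p),V^{1/2}\}\ge c/p$ on $(\beta,3/4]$, we have $NL(V^{1/2})\ge cV$. If $\tau\ge V^{1/2}$, it follows that $\sigma^2\ge cV$. Otherwise, monotonicity of $L(s)/s$ gives $\sigma^2\ge c\tau V^{1/2}$, and $\sigma^2\le2\tau^2$ again yields $\sigma^2\ge cV$. \qed

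\end{document}
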